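# Lower Bounds for the Null Space Constant in Compressed Sensing

Claude

*Autonomous unpublished manuscript*

***Abstract*—Let Φ be a real $m\times n$ matrix with the null space property of order $k$ and constant $\rho\in(0,1]$, and let $n\ge 2k/\rho^2$. We prove that**

$$m\ \ge\ c\,\frac{k}{\rho^2}\,\min\Big\{k,\ \sqrt{\log(\rho^2n/k)}\Big\}$$

**with an absolute constant $c>0$. The same bound, with $\rho=\varepsilon$, holds whenever some decoder recovers every signal with $l_1$ error at most $1+\varepsilon$ times that of its best $k$-sparse approximation. The known lower bound has no logarithmic factor in its $\varepsilon^{-2}$ term. For $\rho<1/4$, our bound determines exactly when $O(k/\rho^2)$ measurements suffice. It has the optimal order when $k^2\le\log(\rho^2n/k)$ and $n$ is polynomial in $1/\rho$. For larger $k$ it is within a factor $O(\sqrt{\log(\rho^2n/k)})$ of the Gaussian upper bound.**

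***Index Terms*—compressed sensing, null space constant, restricted isometry constant, lower bound, $l_1$ minimization, stable recovery**

## I. Introduction

Compressed sensing [4], [7] seeks a signal $x\in\mathbb R^n$ from the data $y=\Phi x$, where $\Phi\in\mathbb R^{m\times n}$ and $m\ll n$. The standard decoder returns a solution $\hat x$ of

$$\min\|z\|_1,\quad\text{s.t. }\Phi z=y. \tag{1}$$

Its accuracy is governed by the kernel of Φ. For an integer $k\ge1$, we say that Φ has the *null space property* (NSP) of order $k$ with constant ρ if

$$\|h_T\|_1\le\rho\|h_{T^c}\|_1\quad\text{whenever }\Phi h=0,\ |T|\le k. \tag{2}$$

Let $x^{(k)}$ be a best $k$-sparse approximation of $x$. If (2) holds with $\rho<1$, then (see [5], [10])

$$\|\hat x-x\|_1\le\frac{2(1+\rho)}{1-\rho}\|x-x^{(k)}\|_1. \tag{3}$$

One usually verifies (2) through the *restricted isometry constant* (RIC) $\delta_s$. This is the least δ such that $|\|\Phi z\|_2^2-\|z\|_2^2|\le\delta\|z\|_2^2$ for all $s$-sparse $z$. Zhou, Kong and Xiu [15] showed that, when $\delta_{k+ak}<1$, property (2) holds with

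$$\rho^2=\frac{1+(2-\delta_{k+ak})\delta_{8ak}}{4a(2-\delta_{k+ak})(1-\delta_{k+ak})}. \tag{4}$$

They used (4) to obtain RIC conditions for $\rho<1$. The sharp condition on $\delta_{tk}$, $t\ge4/3$, was later found by Cai and Zhang [3].

Formula (4) also shows that the constant in (2) can be made as small as $a^{-1/2}$ by passing to order $8ak$. A small constant gives nearly optimal recovery. Indeed, consider the guarantee

$$\|x-\mathcal D(\Phi x)\|_1\le(1+\varepsilon)\|x-x^{(k)}\|_1\quad\text{for all }x\in\mathbb R^n, \tag{5}$$

where $\mathcal D:\mathbb R^m\to\mathbb R^n$ is any map. It implies (2) with $\rho=\varepsilon$. Conversely, (2) with $\rho\le1/2$ implies (5) with $\varepsilon=18\rho$ (Lemma II.1).

How many measurements does a small constant cost? Let $M(n,k,\rho)$ be the least number of rows of a real matrix satisfying (2). Throughout, $n\ge2k/\rho^2$, logarithms are natural, and

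$$L:=\log(\rho^2n/k).$$

Taking $a=\lceil\rho^{-2}\rceil$ in (4) and using the RIC of Gaussian matrices [2] gives $M=O(kL/\rho^2)$. Expander matrices give a similar bound for (5) [12].

For fixed ρ, the order $k\log(n/k)$ is necessary [9]. For small ρ, the best published lower bound that we know is that of Nelson, Nguyen and Woodruff [14], shown in Table I. Its first term comes from a second moment argument going back to Gluskin, and its second from communication complexity. The factor $\rho^{-2}$ and the logarithm never occur together. In particular, that bound leaves open whether $O(k/\rho^2)$ rows suffice for every $k$ once $\rho\le1/L$. For bounded $k$ and $n$ polynomial in $1/\rho$ they do suffice, by the Reed–Solomon matrices of DeVore [6].

The main result of this paper is the following.

**Theorem I.1.** *Let $0<\rho\le1$ and $n\ge2k/\rho^2$. If $\Phi\in\mathbb R^{m\times n}$ satisfies* (2), *then*

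$$m\ \ge\ 10^{-6}\,\frac{k}{\rho^2}\,\min\{k,\sqrt L\}. \tag{6}$$

*In particular,* (6) *holds with $\rho=\varepsilon$ if some decoder satisfies* (5).

| Source | Type | Order of the number of rows |
|---|---|---|
| Gaussian matrices, by (4) and [2] | upper | $k\rho^{-2}L$ |
| DeVore [6] | upper | $k^2\rho^{-2}(\log n/\log(1/\rho))^2$ |
| Nelson, Nguyen, Woodruff [14] | lower | $k\rho^{-2}+k\rho^{-1}\log(\rho n/k)$ |
| Theorem I.1 | lower | $k\rho^{-2}\min\{k,\sqrt L\}$ |

TABLE I. Bounds for $M(n,k,\rho)$ for small ρ.

Theorem I.1 improves the order of the earlier lower bound whenever $k\to\infty$, $L\to\infty$ and $\rho L=o(\min\{k,\sqrt L\})$. For example, take $k\asymp n^{1/3}$ and $\rho=n^{-1/6}$. The lower bound rises from $n^{2/3}$ to $n^{2/3}\sqrt{\log n}$, while the upper bound is $n^{2/3}\log n$. We do not close this remaining gap. The theorem does, however, identify all cases in which the rate $k/\rho^2$ is attained.

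**Corollary I.2.** *Consider triples $(n,k,\rho)$ with $0<\rho<1/4$ and $n\ge2k/\rho^2$.*

*(i) On any family of such triples, $\rho^2M(n,k,\rho)/k$ is bounded if and only if*

$$\min\Big\{\frac{\rho^2n}{k},\ k+\frac{\log n}{\log(1/\rho)}\Big\}$$

*is bounded.*

*(ii) If $n\le\rho^{-b}$ and $k^2\le L$, then $M(n,k,\rho)\asymp k^2/\rho^2$, with constants depending only on $b$.*

The proof works with dual certificates. For every $k$-sparse sign vector, (2) provides a vector in the row space of Φ that has those signs on the support and is at most ρ in modulus elsewhere. We pick a hidden column at random and draw a sign vector correlated with it, so as to force the certificate to be large at that column.

The difficulty is that the certificate may depend nonlinearly on the sign vector, and so may react to what the sign vector reveals about the hidden column. We limit this effect by first reweighting the columns. After the reweighting, a small amount of information about a random column hardly changes its second moment matrix.

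Section II contains the inequalities that we need. Section III proves Theorem I.1 and Corollary I.2, and Section IV discusses what remains open.

## II. Key Inequalities

Let $a_1,\dots,a_n$ be the columns of Φ and let $[n]=\{1,\dots,n\}$. For a probability vector ν on $[n]$, put

$$\Gamma(\nu):=\sum_j\nu(j)\,a_ja_j^T.$$

We write $\mathrm{KL}$ for relative entropy and $\preceq$ for the positive semidefinite order. The first lemma collects standard facts; compare [5], [10], [14].

**Lemma II.1.** *(i) Property* (5) *implies* (2) *with $\rho=\varepsilon$. If* (2) *holds with $\rho\le1/2$, then $\mathcal D(\Phi x)=\hat x^{(k)}$ satisfies* (5) *with $\varepsilon=18\rho$.*

*(ii) Assume* (2). *For every $T$ with $|T|\le k$ and every $z\in[-1,1]^T$, there is $w\in\mathbb R^m$ such that*

$$\langle w,a_i\rangle=z_i\quad(i\in T),\qquad|\langle w,a_j\rangle|\le\rho\quad(j\notin T).$$

**Proof** (i) Taking $x=0$ in (5) gives $\mathcal D(0)=0$. Hence $\|h\|_1\le(1+\varepsilon)\|h-h^{(k)}\|_1$ for $h\in\ker\Phi$, which gives (2).

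Conversely, put $h=\hat x-x$. Let $T$ and $U$ index the $k$ largest entries, in modulus, of $x$ and $\hat x$ respectively. Since $\|\hat x_U\|_1\ge\|\hat x_T\|_1$,

$$\|x-\hat x_U\|_1\le\|x_{T^c}\|_1+\|h_T\|_1+2\|h_U\|_1\le\|x_{T^c}\|_1+3\rho\|h\|_1 .$$

Now apply (3).

(ii) By (2), the functional $h_{T^c}\mapsto-\langle z,h_T\rangle$ is well defined on $\{h_{T^c}:h\in\ker\Phi\}$. Its norm with respect to $\|\cdot\|_1$ is at most ρ. By the Hahn–Banach theorem it is represented by some $v\in\mathbb R^{T^c}$ with $\|v\|_\infty\le\rho$. The vector $(z,v)$ is orthogonal to $\ker\Phi$, so it equals $\Phi^Tw$ for some $w$. □

The next proposition gives the reweighting. Choosing a density by optimizing a determinant is an idea familiar from Lewis [13]. Spending entropy to control a covariance is in the spirit of the measure decompositions of Eldan [8]. From now on,

$$\gamma:=1/32.$$

**Proposition II.2. (Stability Inequality)** *Let μ be a probability vector on $[n]$ with full support. Let $Q\succeq\Gamma(\mu)$ be positive definite, and let $D>0$. Then there is a probability vector α with full support and $\alpha\le e^{32D}\mu$ that has the following property. Put*

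$$P=\Gamma(\alpha)+\gamma Q,\qquad H_\nu=P^{-1/2}\big(\Gamma(\nu)-\Gamma(\alpha)\big)P^{-1/2}.$$

*For every probability vector ν, the matrix $I+H_\nu$ is positive definite and*

$$\operatorname{tr}\big[H_\nu^2(2I+H_\nu)^{-1}\big]\le\frac{2m}{D}\,\mathrm{KL}(\nu\|\alpha). \tag{7}$$

**Proof** Let α minimize

$$\Psi(\nu)=\log\det\big(\Gamma(\nu)+\gamma Q\big)+\frac mD\,\mathrm{KL}(\nu\|\mu)$$

over the simplex. The first term is smooth there, and $x\log x$ has derivative $-\infty$ at $0$. So α has full support, and the first order condition reads

$$\alpha(j)=K^{-1}\mu(j)\exp\Big(-\frac Dm\,a_j^TP^{-1}a_j\Big), \tag{8}$$

where $K$ is the normalizing constant. Since $P\succeq\gamma\Gamma(\mu)$, Jensen's inequality gives

$$K\ge\exp\Big(-\frac Dm\operatorname{tr}[P^{-1}\Gamma(\mu)]\Big)\ge e^{-D/\gamma}.$$

Thus $\alpha\le e^{32D}\mu$.

The matrix $I+H_\nu=P^{-1/2}(\Gamma(\nu)+\gamma Q)P^{-1/2}$ is positive definite. By (8),

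$$\mathrm{KL}(\nu\|\mu)-\mathrm{KL}(\alpha\|\mu)=\mathrm{KL}(\nu\|\alpha)-\frac Dm\operatorname{tr}H_\nu .$$

Therefore $\Psi(\nu)\ge\Psi(\alpha)$ is the inequality

$$\operatorname{tr}H_\nu-\log\det(I+H_\nu)\le\frac mD\,\mathrm{KL}(\nu\|\alpha).$$

For $x>-1$, the function $2(x-\log(1+x))-x^2/(2+x)$ vanishes at $0$ and has derivative

$$\frac{x(x^2+3x+4)}{(1+x)(2+x)^2}.$$

It is therefore nonnegative. Applying this to the eigenvalues of $H_\nu$ yields (7). □

We end the section with two lemmas on functions of random signed indices. Let $\Xi=[n]\times\{\pm1\}$, and for $\xi=(i,\sigma)$ write $\bar\xi=(i,-\sigma)$. A function $u$ on Ξ is *odd* if $u(\bar\xi)=-u(\xi)$. Fix a probability π on Ξ with full support and $\pi(\xi)=\pi(\bar\xi)$, and fix an integer $q$ with $1\le q\le k$.

Let $g$ be a *symmetric* function on $\Xi^k$, that is, one invariant under permutations of its arguments. For $S\in\Xi^{k-q}$, define

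$$\partial g(\xi;S):=\tfrac12\,\mathbb E_{X\sim\pi^{q-1}}\big[g(S,\xi,X)-g(S,\bar\xi,X)\big]. \tag{9}$$

The first lemma is Bessel's inequality for the linear term of the Hoeffding decomposition [11].

**Lemma II.3.** *For every real symmetric $g$ and every $S\in\Xi^{k-q}$,*

$$q\,\mathbb E_{\xi\sim\pi}\,\partial g(\xi;S)^2\le\mathbb E_{X\sim\pi^q}\,g(S,X)^2 .$$

**Proof** Put $v=\mathbb E\,\partial g(\xi;S)^2$ and $Y=\sum_{l=1}^q\partial g(X_l;S)$. The summands are independent and centered, so $\mathbb EY^2=qv$. The odd part of $\mathbb E[g(S,X)\mid X_l]$ is $\partial g(X_l;S)$, so $\mathbb E[g(S,X)Y]=qv$. Apply the Cauchy–Schwarz inequality. □

For a real odd function $u$ and $s\in[-1,1]$, define

$$Z_u:=1+\mathbb E_\pi|u|,\qquad\pi_{u,s}:=\frac{1+|u|+su}{Z_u}\,\pi .$$

The term $|u|$ makes $\pi_{u,s}$ a probability however large $u$ is. The normalizer $Z_u$ does not depend on $s$.

**Lemma II.4.** *(i) $\mathrm{KL}(\pi_{u,s}\|\pi)\le2\,\mathbb E_\pi u^2$.*

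*(ii) Let $g$ be real and symmetric, let $1\le t\le k-q+1$, and let $\omega\in\Xi^{k-q-t+1}$. Put $f(s)=\mathbb E\,g(\omega,Y,X)$, where $Y\sim\pi_{u,s}^{t}$ and $X\sim\pi^{q-1}$ are independent. Then*

$$\frac12\int_{-1}^1\mathbb E\big[u(\xi)\,\partial g(\xi;(\omega,Y'))\big]\,ds=\frac{Z_u}{2t}\big(f(1)-f(-1)\big),$$

*where $Y'\sim\pi_{u,s}^{t-1}$ and $\xi\sim\pi$ are independent.*

**Proof** (i) Relative entropy is at most the $\chi^2$ divergence, which here equals $Z_u^{-2}\operatorname{Var}_\pi(|u|+su)$. Since $u|u|$ is odd, this is at most $(1+s^2)\mathbb E_\pi u^2$.

(ii) We have $\frac{d}{ds}\pi_{u,s}=u\pi/Z_u$. The product rule and the symmetry of $g$ give

$$f'(s)=\frac t{Z_u}\mathbb E\big[u(\xi)g(\omega,Y',\xi,X)\big]=\frac t{Z_u}\mathbb E\big[u(\xi)\,\partial g(\xi;(\omega,Y'))\big],$$

where the second equality holds because $u$ is odd. Integrate over $s$. □

## III. Proof of the Main Result

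Assume the hypotheses of Theorem I.1. Deleting dependent rows preserves (2), so we may suppose that Φ has rank $m$.

Let $R$ be the largest integer with $4^R\le\min\{k,\sqrt L/6\}$ if this minimum is at least $4$, and let $R=0$ otherwise. In both cases

$$4^R\ge\tfrac1{24}\min\{k,\sqrt L\}. \tag{10}$$

Let $\alpha_0$ be uniform on $[n]$, and let $P_0=\Gamma(\alpha_0)$, which is positive definite. For $r=1,\dots,R$, apply Proposition II.2 with $\mu=\alpha_{r-1}$, $Q=P_{r-1}$ and $D=16^r$. This gives a probability vector $\alpha_r$ and the matrix

$$P_r=\Gamma(\alpha_r)+\gamma P_{r-1}=\sum_{l=0}^r\gamma^{r-l}\,\Gamma(\alpha_l). \tag{11}$$

Let π be the product of $\alpha_R$ and a uniform sign. Define odd maps $e_r:\Xi\to\mathbb R^m$ by

$$e_R(i,\sigma)=\sigma a_i,\qquad e_{r-1}=\gamma P_{r-1}P_r^{-1}e_r .$$

Finally, put

$$p:=\max_{r,j}\alpha_r(j),\qquad\theta_r:=\gamma^{(R-r)/2}=2^{-5(R-r)/2},\qquad A:=2^{-R}\rho\sqrt{m/k}.$$

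Our aim is to show that $A$ is bounded below. We first record the properties of this construction.

**Lemma III.1.** *We have*

$$p\le\frac{\rho^2}{2\cdot4^Rk}, \tag{12}$$

$$e_R=e_0+\sum_{r=1}^R\Gamma(\alpha_r)P_r^{-1}e_r, \tag{13}$$

$$\mathbb E_\pi\,e_re_r^T\preceq\theta_r^2P_r\qquad(0\le r\le R). \tag{14}$$

**Proof** If $R=0$, then $p=1/n$ and (12) is the hypothesis on $n$. If $R\ge1$, then $L\ge36\cdot16^R$, and Proposition II.2 gives

$$p\le\frac1n\exp\Big(32\sum_{r=1}^R16^r\Big)\le\frac{\rho^2}{k}\,e^{35\cdot16^R-L}\le\frac{\rho^2}{k}\,e^{-16^R}.$$

This implies (12).

By (11), $e_r=\Gamma(\alpha_r)P_r^{-1}e_r+e_{r-1}$, and summing over $r$ gives (13).

For $r=R$, (14) says that $\Gamma(\alpha_R)\preceq P_R$. If (14) holds for some $r\ge1$, then $P_r\succeq\gamma P_{r-1}$ gives

$$\mathbb E_\pi\,e_{r-1}e_{r-1}^T\preceq\theta_r^2\gamma^2P_{r-1}P_r^{-1}P_{r-1}\preceq\gamma\theta_r^2P_{r-1}.$$

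So (14) follows by downward induction. □

**Proof of Theorem I.1** There are three steps. The first constructs a random certificate whose mean pairing with $e_R$ is at least $1/2$. The second bounds its pairing with each term of the sum in (13). The third compares the two estimates.

*Step 1: a random certificate.* For a sequence $\mathbf x\in\Xi^k$, write $j\in\mathbf x$ if the index $j$ occurs in it. Let $T$ be the set of these indices. For $i\in T$, let $z_i$ be the sign attached to $i$ if $i$ occurs exactly once, and let $z_i=0$ otherwise. Choose $w(\mathbf x)$ by Lemma II.1(ii), as a function of $(T,z)$ only. Then $w:\Xi^k\to\mathbb R^m$ is symmetric, and

$$|\langle w(\mathbf x),a_j\rangle|\le1\ \text{ for all }j,\qquad|\langle w(\mathbf x),a_j\rangle|\le\rho\ \text{ for }j\notin\mathbf x. \tag{15}$$

For $1\le r\le R$, put

$$t_r=\lceil2^{r-R-2}k\rceil,\qquad\eta_r=\frac{2^r}{\theta_r\sqrt{mt_r}}.$$

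For $j\in[n]$ and $\xi=(i,\sigma)$, put

$$\varphi_r(\xi,j)=a_j^TP_r^{-1}e_r(\xi),\qquad u_{r,j}(\xi)=\eta_r\,\varphi_r(\xi,j)\,\mathbf 1\{i\ne j\}.$$

Each $u_{r,j}$ is odd. By (14) and $\Gamma(\alpha_r)\preceq P_r$,

$$\sum_j\alpha_r(j)\,\mathbb E_\pi u_{r,j}^2\le\eta_r^2\theta_r^2m=\frac{4^r}{t_r}\le4, \tag{16}$$

where the last inequality uses $4^R\le k$.

Independently for each $r$, draw a hidden index $J_r\sim\alpha_r$ and an independent $s_r$ uniform on $[-1,1]$. Given these, draw a sequence $S_r$ of $t_r-1$ independent points from $\pi_{u,s_r}$ with $u=u_{r,J_r}$. Let $S=(S_1,\dots,S_R)$, which is empty if $R=0$. Its length is $k-q$, where

$$q=k-\sum_{r=1}^R(t_r-1)\ge k/2.$$

Let $\xi=(i,\sigma)\sim\pi$ be independent of everything else, and define, as in (9),

$$W:=\partial w(\xi;S)\in\mathbb R^m .$$

Since $e_R$ is odd, $\mathbb E\langle W,e_R(\xi)\rangle=\mathbb E\,\sigma\langle w(S,\xi,X),a_i\rangle$. This is the probability that $i$ occurs only once in $(S,\xi,X)$. As $i$ is independent of $(S,X)$, (12) gives

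$$\mathbb E\langle W,e_R(\xi)\rangle\ge1-kp\ge\tfrac12. \tag{17}$$

We also need a second moment bound. Let $J$ be any random index such that $(J,S)$ is independent of ξ and $\mathbb P(J\in S)\le kp$. Apply Lemma II.3 to $g=\langle w,a_J\rangle$, conditionally on $(J,S)$. With (15) and (12), it gives

$$\mathbb E\langle W,a_J\rangle^2\le\frac{\rho^2+\mathbb P(J\in S)+qp}{q}\le\frac{4\rho^2}{k}. \tag{18}$$

This applies to an index drawn from any $\alpha_l$ independently of $(S,\xi)$.

It also applies to $J=J_r$. Indeed, the entries of $S_l$ with $l\ne r$ are independent of $J_r$. Given $J_r=j$, an entry of $S_r$ has index $j$ with probability at most $\alpha_R(j)\le p$, because $u_{r,j}$ vanishes at $(j,\pm1)$.

*Step 2: the terms of* (13). Fix $r$ with $1\le r\le R$. We drop the subscript $r$ from $J,\alpha,P,e,\varphi,\theta,t,\eta$, and write $u_j=u_{r,j}$. Let ν be the conditional law of $J$ given $S$. Then

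$$\mathbb E\langle W,\Gamma(\alpha)P^{-1}e(\xi)\rangle=B_1-B_2,$$

where

$$B_1=\mathbb E\langle W,\Gamma(\nu)P^{-1}e(\xi)\rangle=\mathbb E\big[\varphi(\xi,J)\langle W,a_J\rangle\big],$$

$$B_2=\mathbb E\big\langle W,(\Gamma(\nu)-\Gamma(\alpha))P^{-1}e(\xi)\big\rangle .$$

We bound $B_1$ using the boundedness of the certificates. Let ω consist of the sequences $S_l$ with $l\ne r$. Conditionally on $J=j$ and ω, apply Lemma II.4(ii) with $g=\langle w,a_j\rangle$ and $u=u_j$. Each entry of $(Y,X)$ in that lemma has index $j$ with probability at most $p$. So (15) gives

$$|f(s)|\le\rho+kp+\mathbf 1\{j\in\omega\}.$$

As a function of $(J,\omega)$, the right side has $L_2$ norm at most $\rho+kp+\sqrt{kp}\le3\rho$. By (16), $Z_{u_J}$ has $L_2$ norm at most $3$. Hence

$$\mathbb E\big[u_J(\xi)\langle W,a_J\rangle\big]\le9\rho/t.$$

Dividing by η bounds the part of $B_1$ on which $i\ne J$.

For the part on which $i=J$, we use $|\langle W,a_J\rangle|\le1$ and $\alpha(j)\alpha_R(j)\le p\sqrt{\alpha(j)\alpha_R(j)}$. By the Cauchy–Schwarz inequality and (14), this part is at most

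$$\sum_j\alpha(j)\alpha_R(j)\,\|P^{-1/2}a_j\|_2\,\|P^{-1/2}e(j,1)\|_2\le p\,\theta m .$$

Since $t\ge2^{r-R-2}k$, we obtain

$$B_1\le9\rho\,\theta\,2^{-r}\sqrt{m/t}+\theta pm\le18\cdot2^{r-R}A+\theta pm. \tag{19}$$

We bound $B_2$ using the Stability Inequality. The quantity $\mathbb E\,\mathrm{KL}(\nu\|\alpha)$ is the mutual information of $J$ and $S$. By independence it equals the mutual information of $J$ and $S_r$. This is at most the mean relative entropy, with respect to $\pi^{t-1}$, of the law of $S_r$ given $(J,s_r)$. Lemma II.4(i) and (16) therefore give

$$\mathbb E\,\mathrm{KL}(\nu\|\alpha)\le2(t-1)\frac{4^r}{t}\le2\cdot4^r. \tag{20}$$

Let $H=H_\nu$ be as in Proposition II.2, and let $v=P^{-1/2}e(\xi)$. Then $B_2=\mathbb E\langle P^{1/2}W,Hv\rangle$, so

$$B_2^2\le\mathbb E\big[W^TP^{1/2}(2I+H)P^{1/2}W\big]\cdot\mathbb E\big[v^TH^2(2I+H)^{-1}v\big].$$

In the first factor,

$$P^{1/2}(2I+H)P^{1/2}=\Gamma(\nu)+\Gamma(\alpha)+2\gamma P_{r-1}.$$

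By (11), this is a nonnegative combination of $\Gamma(\nu)$ and the matrices $\Gamma(\alpha_l)$, with total weight at most $2+2\gamma/(1-\gamma)<3$. By (18), the first factor is at most $12\rho^2/k$.

In the second factor, $v$ is independent of $H$, and $\mathbb E\,vv^T\preceq\theta^2I$ by (14). By (7) and (20), this factor is at most

$$\theta^2\cdot\frac{2m}{16^r}\cdot2\cdot4^r=4\theta^2m\,4^{-r}.$$

Consequently,

$$|B_2|\le7\rho\,\theta\,2^{-r}\sqrt{m/k}\le7\cdot2^{r-R}A. \tag{21}$$

*Step 3: comparison.* For the remaining term of (13), inequalities (18) and (14) give

$$\mathbb E\langle W,e_0(\xi)\rangle\le\big(\mathbb E\,W^TP_0W\big)^{1/2}\big(\mathbb E_\pi\,e_0^TP_0^{-1}e_0\big)^{1/2}\le2\rho\,\theta_0\sqrt{m/k}\le2A .$$

We combine this with (13), (17), (19) and (21). Since $\sum_r2^{r-R}\le2$ and $\sum_r\theta_r\le2$,

$$\tfrac12\le52A+2pm. \tag{22}$$

Suppose that $m\le4^Rk/(14400\rho^2)$. Then $A\le1/120$, and $pm\le1/28800$ by (12). This contradicts (22). Hence, by (10),

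$$m>\frac{4^Rk}{14400\,\rho^2}\ge\frac{k\min\{k,\sqrt L\}}{345600\,\rho^2},$$

which proves (6). The assertion about decoders follows from Lemma II.1(i). □

**Proof of Corollary I.2** We use two published results.

- DeVore [6]: for every prime $\ell$ and integer $0<d<\ell$, there is an $\ell^2\times\ell^{d+1}$ matrix with unit columns whose pairwise inner products have modulus at most $d/\ell$.
- Alon [1]: if a real $n\times n$ matrix has unit diagonal and off-diagonal entries of modulus at most ρ, where $n^{-1/2}\le\rho<1/4$, then its rank is at least $c_0\rho^{-2}\log n/\log(1/\rho)$. Here $c_0>0$ is absolute.

Take $d=\lceil\log n/\log(1/\rho)\rceil$ and a prime $\ell\in[2kd/\rho,\,4kd/\rho]$. Then $\ell^d\ge n$, so we may keep $n$ columns of DeVore's matrix. Every kernel vector satisfies $|h_i|\le(d/\ell)\|h\|_1$ for all $i$. Hence $\|h_T\|_1\le\frac\rho2\|h\|_1$ for $|T|\le k$, which implies (2). Together with the identity matrix, this shows that

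$$M(n,k,\rho)\le\min\{n,\ 16k^2d^2/\rho^2\}.$$

This proves the "if" part of (i) and, with Theorem I.1, proves (ii).

For the "only if" part, suppose that $\rho^2M/k\le C$. By Theorem I.1, either $\sqrt L\le10^6C$ or $k\le10^6C$. In the first case $\rho^2n/k$ is bounded.

In the second case, apply Lemma II.1(ii) to each singleton. This gives an $n\times n$ matrix of rank at most $M$ to which Alon's theorem applies. Thus $\log n/\log(1/\rho)\le Ck/c_0$, and $k+\log n/\log(1/\rho)$ is bounded. □

## IV. Conclusion

RIC conditions of high order give null space constant ρ with $O(k\rho^{-2}L)$ Gaussian measurements. For bounded $k$ and $n$ polynomial in $1/\rho$, algebraic matrices remove the factor $L$ altogether. We have shown that this saving cannot persist as the sparsity grows. When $n\ge2k/\rho^2$ and $k\ge\sqrt L$, every real matrix needs at least $c\,k\rho^{-2}\sqrt L$ rows. The same holds for every decoder that achieves (5) with $\varepsilon=\rho$.

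We expect the true order to be $k\rho^{-2}L$ for $k\ge L$, but we have not proved this. The source of the square root is visible in the proof. Correlating the sign vector with the hidden column at an information cost $G^2$ makes $B_1$ smaller by a factor $G$. A reweighting of entropy cost $D$ leaves an error $B_2$ of relative size $G/\sqrt D$. Balancing the two requires $D=G^4$, while only $D=O(L)$ is available. A better treatment of $B_2$ is therefore the natural route to the full logarithm.

## References

[1] N. Alon, Perturbed identity matrices have high rank: proof and applications, *Combin. Probab. Comput.*, vol. 18, pp. 3-15, 2009.

[2] R. Baraniuk, M. Davenport, R. DeVore, and M. Wakin, A simple proof of the restricted isometry property for random matrices, *Constr. Approx.*, vol. 28, pp. 253-263, 2008.

[3] T. Cai and A. Zhang, Sparse representation of a polytope and recovery of sparse signals and low-rank matrices, *IEEE Trans. Inf. Theory*, vol. 60, pp. 122-132, 2014.

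[4] E.J. Candès and T. Tao, Decoding by linear programming, *IEEE Trans. Inf. Theory*, vol. 51, pp. 4203-4215, 2005.

[5] A. Cohen, W. Dahmen, and R. DeVore, Compressed sensing and best $k$-term approximation, *J. Amer. Math. Soc.*, vol. 22, pp. 211-231, 2009.

[6] R. DeVore, Deterministic constructions of compressed sensing matrices, *J. Complexity*, vol. 23, pp. 918-925, 2007.

[7] D.L. Donoho, Compressed sensing, *IEEE Trans. Inf. Theory*, vol. 52, pp. 1289-1306, 2006.

[8] R. Eldan, Taming correlations through entropy-efficient measure decompositions with applications to mean-field approximation, *Probab. Theory Related Fields*, vol. 176, pp. 737-755, 2020.

[9] S. Foucart, A. Pajor, H. Rauhut, and T. Ullrich, The Gelfand widths of $\ell_p$-balls for $0<p\le1$, *J. Complexity*, vol. 26, pp. 629-640, 2010.

[10] S. Foucart and H. Rauhut, *A Mathematical Introduction to Compressive Sensing*, Birkhäuser, 2013.

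[11] W. Hoeffding, A class of statistics with asymptotically normal distribution, *Ann. Math. Statist.*, vol. 19, pp. 293-325, 1948.

[12] P. Indyk and M. Ružić, Near-optimal sparse recovery in the $L_1$ norm, *Proc. 49th IEEE Symp. Found. Comput. Sci.*, pp. 199-207, 2008.

[13] D.R. Lewis, Finite dimensional subspaces of $L_p$, *Studia Math.*, vol. 63, pp. 207-212, 1978.

[14] J. Nelson, H.L. Nguyen, and D.P. Woodruff, On deterministic sketching and streaming for sparse recovery and norm estimation, *Linear Algebra Appl.*, vol. 441, pp. 152-167, 2014; arXiv:1206.5725.

[15] S. Zhou, L. Kong, and N. Xiu, Improved bounds for RIC in compressed sensing, preprint, Optimization Online, 2012.
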